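# How Much Can Relabeling Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotation budget buys either many examples labeled once or fewer examples labeled $r$ times. Generalization bounds favor the first option when workers are accurate, but they do not say what happens on a given problem. We ask two questions: (1) By how much can relabeling win on a single learning problem? (2) How much extra budget protects against this? We show that with $C>1$ times the expected budget, the optimal cross-entropy risk from singly-labeled data is at most $(C-1/r)/(C-1)$ times the optimal risk from $r$-fold labeled data. This holds for every prior on the labeling function and the unknown confusion matrices, and the constant is sharp for every $r$ and $C$. For each known crowd with positive confusion matrices, we find the exact worst-case ratio. For identical binary workers it is infinite at equal budgets, already for $r=2$ and at every accuracy in $(1/2,1)$. For classification error we determine the order of the worst-case ratio, which grows as the workers improve.

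## 1 Introduction

A requester on a crowdsourcing platform has to choose how many workers see each example. Khetan, Lipton and Anandkumar (2018) showed that a classifier's predictions can replace redundant votes when estimating worker quality. They also proved a generalization bound which, for a large fixed budget and identical workers of accuracy at least $0.825$, is smallest at one label per example. Their experiments favor labeling once at much lower accuracies too.

This suggests that labeling once is always right. However, comparing upper bounds, or even worst cases over all distributions, cannot establish that. A requester faces one feature distribution, one model of the labels and one crowd, and wants to know what labeling once could cost there.

**This paper determines** that cost. We compare optimal learners on the same problem, and give the singly-labeled learner $C$ times the budget. The largest possible ratio of their cross-entropy risks is exactly

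$$\frac{C-1/r}{C-1}.$$

For example, doubling the budget keeps labeling once within a factor $2$ of every redundancy. At $C=1$ there is no guarantee, and no threshold on worker accuracy restores one.

Our main result refines this to an exact formula for each known crowd. Its proof shows that nothing is worse than a feature selection problem which the relabeled data just suffice to solve.

## 2 Related Work

We use the worker model of Dawid and Skene (1979). Karger, Oh and Shah (2014) study budgets for recovering the labels themselves, with no classifier. For training classifiers, Sheng, Provost and Ipeirotis (2008) and Lin, Mausam and Weld (2014) found that the value of relabeling depends on the problem and the learner. Dorner and Hardt (2024) prove that, at large budgets, single labels beat majority votes for comparing two fixed classifiers. Cheng, Asi and Duchi (2022) compare raw and aggregated labels in generalized linear models. These works do not bound the advantage of relabeling on an arbitrary problem.

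Our tools come from information theory. Integrating prediction loss to obtain an entropy is familiar in Bayesian learning (Haussler, Kearns and Schapire, 1994) and as the area theorem of coding (Ashikhmin, Kramer and ten Brink, 2004; Méasson et al., 2009). Roozbehani and Polyanskiy (2019) use it to relate one code's performance at two erasure rates. Our lower bound uses Shannon's random coding argument and Wolfowitz's strong converse, with sparse inputs as in Verdú (1990).

Körner and Marton (1977) introduced the "more capable" and "less noisy" orders on channels, and van Dijk (1997) characterized the latter by concavity. The condition for our ratio to equal $1$ is an instance of that characterization. Kougang-Yombi and Hązła (2024) relax both orders by an additive slack in mutual information. Our contribution is the exact ratio of risks when the less noisy order fails.

Kireeva and Mourrat (2023) show that repeating a measurement can be more informative than varying it. They also use the Poisson differentiation identity on which Lemma A.1 rests. We show that their phenomenon disappears in our comparison when the number of examples is Poisson.

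## 3 Problem Formulation

Features $X$ are drawn from a distribution $\mu$, which is known because unlabeled data are free. The true label $Y\in[K]$ has distribution $\eta(X)$. An annotation $(w,Z)$ consists of a uniformly random worker $w\in[m]$ and a label with

$$\mathbb P[Z=s\mid Y=k,w]=\pi^{(w)}_{ks}.$$

Annotations of one example are independent given $Y$ and $\pi$. Examples are independent given $(\eta,\pi)$.

A *problem* consists of $\mu$ and a prior on $(\eta,\pi)$. It is *realizable* if $\eta(x)$ is always a point mass. The crowd is *known* if $\pi$ is deterministic.

With budget $N$ and redundancy $r$, the learner receives a Poisson$(N/r)$ number of examples, each with $r$ annotations. Proposition 4.6 treats deterministic sample sizes. For a fresh $(X,Y,w,Z)$, define

$$L_r(N)=\min_{\widehat P}\ \mathbb E\log\frac{\pi^{(w)}_{YZ}}{\widehat P(Z\mid X,w)},\qquad R_r(N)=\min_{\widehat f}\ \mathbb P[\widehat f(X)\ne Y].$$

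The minima range over all learners, and logarithms are natural. Thus $R_r$ is the optimal classification error. The risk $L_r$ is the optimal cross-entropy on held-out annotations, minus that of an oracle who knows $Y$ and $\pi$. It lies in $[0,\log K]$.

For a known crowd, let

$$J_r(p)=I(Y;Z^{(r)}\mid w^{(r)}),\qquad Y\sim p,$$

be the information in $r$ annotations $(w^{(r)},Z^{(r)})$ of one example. This function is concave, and $J_1\le J_r\le rJ_1$. We write $\operatorname{err}(p)=1-\max_kp_k$.

## 4 Labeling Once Versus Relabeling

### 4.1 What limits the gain

Suppose the first annotation of a new example carries information $a$. Then $r$ annotations of that example carry between $a$ and $ra$. So, per unit of budget, relabeling never collects information faster than labeling once.

The rate at which single annotations deliver information is the current risk $L_1$. If this risk stays high well beyond budget $N$, much remained to be learned at budget $N$. The relabeled data must have left it unlearned too.

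### 4.2 Where the gain comes from

Suppose there are many hypotheses, each of which allows occasional positives on its own small set of features. One positive vote says little about which hypothesis is right, because it is probably a worker's mistake. Several agreeing votes confirm a positive and eliminate most hypotheses. The surviving hypothesis may then determine many labels elsewhere.

To describe this, call random probability vectors $(p,q)$ a *pair* if $\mathbb E[q\mid p]=p$. They represent beliefs about a label before and after the hypothesis is revealed. For $C\geq1$, a pair is *feasible* if

$$C\,\mathbb E[J_1(p)-J_1(q)]<\tfrac1r\,\mathbb E[J_r(p)-J_r(q)].\tag{1}$$

The two sides are the rates at which the two learners gain information about the hypothesis. Since $J_r\le rJ_1$, feasibility implies $\mathbb EJ_1(q)>0$.

### 4.3 Performance Guarantees

Throughout, $r\ge2$.

**Theorem 4.1.** *For every problem, every $N>0$ and every $C>1$,*

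$$L_1(CN)\le\frac{C-1/r}{C-1}\,L_r(N).$$

*For each $r$ and $C$ the constant is optimal, even among realizable binary problems with identical known workers.*

Now fix a known crowd whose matrices have positive entries, with at least one matrix having two distinct rows. For $C\ge1$, let $A_r(C)$ be the least $A\ge1$ such that $L_1(CN)\le A\,L_r(N)$ for all $N$ and all problems with this crowd. Set $A_r(C)=\infty$ if there is no such $A$.

**Theorem 4.2.** *With the supremum of the empty set read as $1$,*

$$A_r(C)=\sup\left\{\frac{\mathbb EJ_1(p)}{\mathbb EJ_1(q)}:\ (p,q)\text{ feasible}\right\}.$$

*Restricting to realizable problems does not change $A_r(C)$.*

We evaluate this for the crowd singled out by Khetan et al., in which $K=2$ and each worker errs with probability $\rho\in(0,1/2)$. Identify $p$ with $\mathbb P[Y=1]$, and put

$$\gamma=\min_{0<p<1}\frac{J_r(p)}{rJ_1(p)},\qquad \chi=\frac{(1-2\rho)^2}{\rho(1-\rho)},\qquad C^*=\frac{(1+\chi)^r-1}{r\chi}.$$

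**Corollary 4.3.** *For identical binary workers:*

*(a) $A_r(1)=\infty$. The ratio $R_1(N)/R_r(N)$ is also unbounded over realizable problems.*

*(b) $A_r(C)\le(C-\gamma)/(C-1)$ for $C>1$, with equality for all $C$ close enough to $1$.*

*(c) $A_r(C)=1$ if and only if $C\ge C^*$.*

*(d) For $C>1$, $A_r(C)\to(C-1/r)/(C-1)$ as $\rho\to0$, and $A_r(C)\to C/(C-1)$ as $r\to\infty$.*

For the same crowd, let $B(C)$ be the least $B$ such that $R_1(CN)\le B\,R_r(N)$ for all problems, all $N$ and all $r$. Put $\kappa=\frac1{1-2\rho}\log\frac{1-\rho}{\rho}$.

**Theorem 4.4.** *For every $C>1$,*

$$\max\left\{\frac1{C-1},\ \frac{\kappa}{2C},\ \frac13\sqrt{\frac\kappa C}\right\}\le B(C)-1\le4\sqrt{\frac{\kappa}{C-1}}+\frac{8\kappa}{C-1}.$$

*The lower bound holds for realizable problems.*

For $C\ge2$, the two sides match up to universal constants. The parameter $\kappa$ tends to $2$ for nearly random workers and grows like $\log(1/\rho)$ for accurate ones. The largest gains from relabeling therefore occur with the best workers.

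Classification error can also be controlled for any $K$ when the singly-labeled learner must estimate the workers.

**Corollary 4.5.** *Let $\pi$ be independent of $\eta$, and let $\bar\pi$ be the average confusion matrix. Suppose that almost surely, for all $k\ne s$,*

$$\bar\pi_{kk}-\bar\pi_{ks}\ge\Delta>0,\qquad \frac1m\sum_w\mathrm{KL}(\pi^{(w)}_{k\cdot}\|\pi^{(w)}_{s\cdot})\le D.$$

*Let $R_r^\circ$ be the optimal error of a learner who is told $\pi$. For $C>1$ and $\lambda=CN/(mK^2)$,*

$$R_1(CN)\le\frac{2C}{\Delta^2(C-1)}\left(D\,R_r^\circ(N)+\frac{1+\log(1+\lambda)}{\lambda}\right).$$

Fix $K$, $D$ and $\Delta$, and let the number of labels per worker grow. If relabeling drives the error to zero at budget $N$, then labeling once does so at budget $(1+\epsilon)N$, for every fixed $\epsilon>0$.

**Proposition 4.6.** *Let $\tilde L$ denote risks with deterministic sample sizes, and let $n=N/r$ and $M=CN>N$ be integers.*

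*(a) For a known binary crowd with symmetric confusion matrices, the inequality of Theorem 4.1 holds for $\tilde L$.*

*(b) For every problem, if $0<\epsilon<1$ and $C'=C(1-\epsilon)/(1+\epsilon)>1$, then*

$$\tilde L_1(M)\le\frac{C'-1/r}{C'-1}\left(\tilde L_r(N)+2e^{-\epsilon^2n/4}\log K\right).$$

The results also have a minimax reading. For a finite family of $(\eta,\pi)$ with positive confusion matrices, minimax risk is the largest Bayes risk. Hence the upper bounds in Theorems 4.1, 4.2 and 4.4 hold for the minimax risks of each such family. The problems first built in Lemma B.2 are symmetric in the hypotheses, so their Bayes risks are minimax, and the lower bounds transfer too.

## 5 Numerical Examples

We report no experiments. The table evaluates $C^*$, the least budget multiple at which labeling once is never worse in cross-entropy.

| Worker accuracy | $r=2$ | $r=3$ | $r=5$ |
|---|---|---|---|
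| 0.6 | 1.08 | 1.18 | 1.39 |
| 0.75 | 1.67 | 2.93 | 10.2 |
| 0.825 | 2.46 | 6.78 | 63.7 |
| 0.9 | 4.56 | 25.0 | 987 |

At accuracy $0.825$, there are problems on which five labels per example beat one label per example with $63$ times the budget. Yet by Theorem 4.1, twice the budget already limits the risk ratio to $1.8$. Matching relabeling exactly can be very expensive, while matching it approximately is always cheap.

## 6 Conclusion

Labeling once is not optimal on every problem, however accurate the noisy workers are, but its worst-case cost obeys an exact trade-off between budget and risk. The extremal problems we exhibit have a rare class and exponentially many features, so typical gains may be much smaller. We have not treated adaptive relabeling or computational constraints. The exact value of $B(C)$ remains open.

# Appendix

## A Proof of Theorem 4.1

Write $M=CN$. Let the dataset $T_{u,v}$ contain Poisson$(u)$ examples labeled once and, with an independent count, Poisson$(v/r)$ examples labeled $r$ times. Put $h_0=H(Z\mid Y,w,\pi)$. For a fresh example, define

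$$a(u,v)=H(Z\mid X,w,T_{u,v})-h_0,\qquad b(u,v)=\tfrac1rH(Z^{(r)}\mid X,w^{(r)},T_{u,v})-h_0.$$

Then $L_1(u)=a(u,0)$ and $L_r(v)=a(0,v)$. Both $a$ and $b$ are nonincreasing in each argument, because the datasets can be coupled to be nested.

**Lemma A.1.** *We have $0\le a/r\le b\le a\le\log K$. There is a smooth function $F$ on $[0,\infty)^2$ with $\partial_uF=a$ and $\partial_vF=b$. In particular, $\partial_va=\partial_ub$.*

By the lemma, $F(N-t,t)$ is nonincreasing in $t\in[0,N]$, and $F(M-t/r,t)$ is nondecreasing. Therefore

$$\begin{aligned}(M-N)\,a(M,0)&\le F(M,0)-F(N,0)\\&\le F(M-N/r,N)-F(0,N)\\&\le(M-N/r)\,a(0,N).\end{aligned}\tag{2}$$

This is the stated inequality. Its optimality follows from Theorem 4.2 and Corollary 4.3(d), proved below. ∎

We record another consequence of the lemma. For $u_1<u_2$,

$$\int_{u_1}^{u_2}[a(u,0)-a(u,N)]\,du=\int_0^N[b(u_1,v)-b(u_2,v)]\,dv\le N\,a(u_1,0).\tag{3}$$

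### A.1 Proof of Lemma A.1

Expand $H(Z^{(r)}\mid X,w^{(r)},T_{u,v})$ by the chain rule. The first term equals $a+h_0$. Every term is at most $a+h_0$, since conditioning reduces entropy. Every term is at least $h_0$, as we see by also conditioning on $(Y,\pi)$. This gives the inequalities.

Consider exactly $i$ singly-labeled and $j$ relabeled examples. Let $F_{i,j}$ be the entropy of all their noisy labels given the features and worker identities, minus $(i+rj)h_0$. Define

$$F(u,v)=e^{-u-v/r}\sum_{i,j\ge0}\frac{u^i(v/r)^j}{i!\,j!}F_{i,j}.$$

Since $|F_{i,j}|\le(i+rj)\log K$, the series may be differentiated termwise any number of times. With $i,j$ Poisson,

$$\partial_uF=\mathbb E[F_{i+1,j}-F_{i,j}],\qquad\partial_vF=\tfrac1r\mathbb E[F_{i,j+1}-F_{i,j}].$$

A new feature and its workers are independent of the earlier data. The chain rule therefore identifies these derivatives with $a$ and $b$. ∎

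## B Proof of Theorem 4.2

A mixture of pairs is a pair. Feasibility and ratios of expectations are unchanged by scaling, so we give mixtures arbitrary nonnegative weights and normalize at the end.

The first lemma extracts a pair from a problem. The second builds problems from a pair.

**Lemma B.1.** *If $L_r(N)<k_2<k_1=L_1(CN)$, there is a feasible pair with $\mathbb EJ_1(p)/\mathbb EJ_1(q)=k_1/k_2$.*

**Lemma B.2.** *For each feasible pair there are problems, indexed by $N\to\infty$, such that*

$$L_1(CN)\to\mathbb EJ_1(p),\qquad L_r(N)\to\mathbb EJ_1(q),$$

$$R_1(CN)\to\mathbb E\operatorname{err}(p),\qquad R_r(N)\to\mathbb E\operatorname{err}(q).$$

*They can be chosen realizable.*

Letting $k_2\downarrow L_r(N)$ in Lemma B.1 shows that $A_r(C)$ is at most the supremum. Lemma B.2 gives the reverse inequality. ∎

### B.1 Proof of Lemma B.1

Let $p_{u,v}$ be the conditional distribution of the fresh label $Y$ given $(X,T_{u,v})$. Because the crowd is known,

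$$a(u,v)=\mathbb EJ_1(p_{u,v}),\qquad b(u,v)=\tfrac1r\mathbb EJ_r(p_{u,v}).$$

We integrate the identity $\partial_va=\partial_ub$ between two level sets of $a$, as in the derivation of shock speeds for a conservation law.

By (3), $a(\bar u,0)\le a(0,N)+(N\log K)/\bar u$. Hence we can fix $\bar u>M$ with $a(\bar u,0)<k_2$. Let

$$\phi(t)=\min\{(t-k_2)_+,\ k_1-k_2\}.$$

Then $\phi(a(u,N))=0$ for all $u$. Also, $\phi(a(u,0))=k_1-k_2$ for $u\le M$, and by continuity it is positive slightly beyond $M$. Therefore

$$\begin{aligned}M(k_1-k_2)&<\int_0^{\bar u}[\phi(a(u,0))-\phi(a(u,N))]\,du\\&=\int_0^{\bar u}\!\!\int_0^N\mathbb I[k_2<a<k_1]\,(-\partial_va)\,dv\,du\\&=\int_0^N\!\!\int_0^{\bar u}\mathbb I[k_2<a<k_1]\,(-\partial_ub)\,du\,dv.\end{aligned}$$

For some $v$, the last inner integral exceeds $C(k_1-k_2)$. For this $v$, the set $\{u:k_2<a(u,v)<k_1\}$ is an interval with endpoints $u_1<u_2$. Continuity and $a(\bar u,v)<k_2$ give $a(u_2,v)=k_2$ and $a(u_1,v)\le k_1$.

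Couple the datasets so that $T_{u_1,v}\subseteq T_{u_2,v}$. By the tower property, $(p,q)=(p_{u_1,v},p_{u_2,v})$ is a pair. It satisfies

$$\mathbb EJ_1(q)=k_2,\qquad\mathbb EJ_1(p)\le k_1,\qquad\tfrac1r\mathbb E[J_r(p)-J_r(q)]>C(k_1-k_2).$$

Finally, let $p'$ be the uniform distribution and $q'$ a uniformly random point mass. Then $J_1(p')>0$ and $J_1(q')=J_r(q')=0$. Add this pair with the weight that raises $\mathbb EJ_1(p)$ to $k_1$. The left side of (1) becomes $C(k_1-k_2)$, and the right side does not decrease. The mixture is feasible and has ratio $k_1/k_2$. ∎

### B.2 Proof of Lemma B.2

For $\ell\in\{1,r\}$, put $I_\ell=\mathbb E[J_\ell(p)-J_\ell(q)]$. Choose $CI_1<t_1<t<t_2<I_r/r$, and let $d=\lceil e^{tN}\rceil$.

A feature vector is $X=(p,q^1,\dots,q^d)$, where the $q^j$ are independent draws from the law of $q$ given $p$. The unknown is a uniform index $j^*\in[d]$, and $\eta(X)=q^{j^*}$.

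At redundancy $\ell$, let $P_q(z\mid w)=\sum_kq_k\prod_{i=1}^{\ell}\pi^{(w_i)}_{kz_i}$, which is linear in $q$. Define

$$S_j=\sum_{\text{examples}}\log\frac{P_{q^j}(Z^{(\ell)}\mid w^{(\ell)})}{P_p(Z^{(\ell)}\mid w^{(\ell)})}.$$

The summands are bounded, and for $j=j^*$ they have mean $I_\ell$. Let $\omega_j$ be the posterior probability of $j$. The best probability of guessing $j^*$ is $\mathbb E\max_j\omega_j$. On a fresh example the posterior label distribution is $\hat p=\sum_j\omega_jq^j$, and the two Bayes risks are $\mathbb EJ_1(\hat p)$ and $\mathbb E\operatorname{err}(\hat p)$.

*Redundancy $r$, budget $N$.* By the law of large numbers, $S_{j^*}>t_2N$ with probability tending to one. For $j\ne j^*$, the vector $q^j$ is independent of the annotations given $p$, so $\mathbb Ee^{S_j}=1$. By Markov's inequality, the probability that any such $S_j$ exceeds $t_2N$ is at most $de^{-t_2N}\to0$. Thus $\mathbb E\max_j\omega_j\to1$. It follows that $\mathbb E\omega_{j^*}=\mathbb E\sum_j\omega_j^2\to1$, so $\hat p-q^{j^*}\to0$ in probability.

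*Redundancy $1$, budget $CN$.* Let $\mathbb E_0$ refer to data generated with $Y\sim p$. The likelihood ratio of hypothesis $j$ against this law is $e^{S_j}$. Any guess $\hat\jmath$ therefore satisfies

$$\begin{aligned}\mathbb P[\hat\jmath=j^*]&\le\mathbb P[S_{j^*}>t_1N]+\frac1d\sum_j\mathbb E_0\big[e^{S_j}\,\mathbb I[S_j\le t_1N,\ \hat\jmath=j]\big]\\&\le o(1)+e^{t_1N}/d\to0.\end{aligned}$$

Given the data and the fresh $p$, the fresh vectors $q^j$ are independent with mean $p$. Hence

$$\mathbb E\|\hat p-p\|_2^2\le\mathbb E\sum_j\omega_j^2\le\mathbb E\max_j\omega_j\to0.$$

The four limits follow from uniform continuity of $J_1$ and $\operatorname{err}$.

*Realizability.* Append to $X$ an independent uniform index $i\in[\lceil N^3\rceil]$. Add independent uniform variables $V_i\in[0,1]$ to the unknown parameter. Let the true label of $(X,i)$ be the $V_i$-quantile of $q^{j^*}$.

With probability $1-o(1)$, all training and test indices are distinct. On that event the examples have the same law as before, with uninformative indices attached. The losses are bounded, because optimal forecasts are mixtures of rows of $\pi^{(w)}$. So each Bayes risk changes by $o(1)$. ∎

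## C Proof of Corollary 4.3

Write the labels as $\{0,1\}$. Put $\theta=1-2\rho$ and $D=\theta\log\frac{1-\rho}\rho$. Differentiation gives $J_\ell'(0)=\ell D$. For $0<t\le1/2$, let

$$g_\ell=\frac{J_\ell(t)}{\ell tD}.$$

Then $0<g_r<g_1<1$, because annotations of the same example are dependent and $J_1$ is strictly concave.

Let $\mathcal S_t$ be the following pair, with weight $1/(st)$. We set $p=st$, and $q$ equals $t$ with probability $s$ and $0$ otherwise. As $s\to0$, its weighted expectations have these limits:

| | $J_1$ | $J_r/r$ | $\operatorname{err}$ |
|---|---|---|---|
| at $p$ | $D$ | $D$ | $1$ |
| at $q$, for $t\le1/2$ | $Dg_1$ | $Dg_r$ | $1$ |
| at $q$, for $t=1$ | $0$ | $0$ | $0$ |

So for $\sigma\ge0$, the mixture $\mathcal S_t+\sigma\mathcal S_1$ is feasible for small $s$ whenever

$$(C-1)(1+\sigma)<Cg_1-g_r.\tag{4}$$

Its cross-entropy ratio tends to $(1+\sigma)/g_1$, and its error ratio tends to $1+\sigma$. If $C>1$ and $Cg_1-g_r>C-1$, optimizing $\sigma$ and applying Lemma B.2 gives

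$$A_r(C)\ge\frac{C-g_r/g_1}{C-1},\qquad B(C)\ge\frac{Cg_1-g_r}{C-1}.\tag{5}$$

**(a)** When $C=1$, condition (4) holds for every $\sigma$.

**(b)** Substituting $J_r(p)/r\le J_1(p)$ and $J_r(q)/r\ge\gamma J_1(q)$ into (1) gives the upper bound. The ratio $J_r/(rJ_1)$ is symmetric about $1/2$, is less than $1$ on $(0,1)$, and tends to $1$ at the endpoints. It therefore attains its minimum $\gamma$ at some $t\le1/2$. For this $t$, (5) gives equality whenever $1<C<(1-g_r)/(1-g_1)$.

**(c)** Put $\Phi=CJ_1-J_r/r$. Condition (1) says $\mathbb E\Phi(p)<\mathbb E\Phi(q)$, so feasible pairs exist exactly when $\Phi$ is not concave. Each has ratio greater than $1$, by strict concavity of $J_1$. It remains to show that $\max_pJ_r''(p)/(rJ_1''(p))=C^*$.

Let $P_0,P_1$ be the laws of $Z^{(r)}$ given $Y=0,1$. Put $\bar P=(P_0+P_1)/2$, $\tau=(P_1-P_0)/(P_1+P_0)$ and $y=2p-1$. Pairing each $z$ with its complement gives

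$$-J_r''(p)=\sum_z\frac{(P_1-P_0)^2}{pP_1+(1-p)P_0}=4\sum_z\bar P\,\frac{\tau^2}{1-y^2\tau^2}.$$

Consequently

$$\frac{J_r''(p)}{J_1''(p)}=\sum_z\bar P\,\frac{\tau^2}{\theta^2}\cdot\frac{1-y^2\theta^2}{1-y^2\tau^2}.$$

Each likelihood ratio $P_1/P_0$ is an integer power of $(1-\rho)/\rho$, so either $\tau=0$ or $|\tau|\ge\theta$. Every summand is therefore nondecreasing in $y^2$, and the maximum occurs at $p=0$. There, $-J_r''(0)=\sum_zP_1^2/P_0-1=(1+\chi)^r-1$ and $-J_1''(0)=\chi$.

**(d)** The upper bounds follow from (2). Let $h$ be binary entropy. For $\rho\to0$, take $t=\rho$. Then

$$h(2\rho(1-\rho))-h(\rho)=J_1(\rho)\le J_r(\rho)\le h(\rho).$$

Both ends, and also $\rho D$, are asymptotic to $\rho\log(1/\rho)$. So $g_1\to1$ and $g_r\to1/r$, and (5) applies.

For fixed $\rho$, choose $t$ so small that $Cg_1>C-1$. As $r\to\infty$, we have $g_r\le h(t)/(rtD)\to0$, and (5) applies again. ∎

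## D Proof of Theorem 4.4

We keep the notation of Appendix C, so $\kappa=D/\theta^2$.

### D.1 Lower bound

Taking $t$ small and then $r$ large brings $(g_1,g_r)$ arbitrarily close to $(1,0)$. By (5), $B(C)\ge C/(C-1)$.

Next, add to $\mathcal S_t$ the pair $p=1/2$, $q=(1\pm\delta)/2$ with a fair sign, giving it weight $\sigma$. For this pair $\mathbb E[J_1(p)-J_1(q)]\le\theta^2\delta^2$, since KL divergence is at most $\chi^2$ divergence. The mixture is feasible for small $s$ if

$$C\,[D(1-g_1)+\sigma\theta^2\delta^2]<D(1-g_r).$$

This can be arranged whenever $\sigma\delta^2<\kappa/C$. Lemma B.2 then gives

$$B(C)\ge\frac{1+\sigma/2}{1+\sigma(1-\delta)/2}=1+\frac{\sigma\delta}{2+\sigma(1-\delta)}.$$

Taking $\delta=1$ and $\sigma\uparrow\kappa/C$ gives the term $\kappa/(2C)$. If $\kappa/C\le1$, taking $\sigma=1$ and $\delta\uparrow\sqrt{\kappa/C}$ gives the square-root term. Otherwise that term is smaller than $\kappa/(2C)$. ∎

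### D.2 Upper bound

Write $R=R_r(N)$. For any pair, Pinsker's inequality gives

$$\mathbb E[J_1(p)-J_1(q)]=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\rho+\theta q)\,\|\,\mathrm{Ber}(\rho+\theta p)\big)\ge2\theta^2\,\mathbb E(p-q)^2.\tag{6}$$

Taking $q\in\{0,1\}$ shows $J_1\ge\theta^2\operatorname{err}$. Concavity and symmetry give $J_1\le D\operatorname{err}$. For $C\le4$, inequality (2) now yields $R_1(M)\le4\kappa R/(C-1)$, which suffices.

Let $C>4$. By (2), $a(M/2,0)\le2L_r(N)\le2DR$. By (3), some $u\in[M/2,M]$ satisfies

$$a(u,0)-a(u,N)\le4DR/C.$$

Take the pair $(p,q)=(p_{u,0},p_{u,N})$. Then $R_1(M)\le\mathbb E\operatorname{err}(p)$ and $\mathbb E\operatorname{err}(q)\le R$. By (6), $V:=\mathbb E(p-q)^2\le2\kappa R/C$.

Let $E$ be the event that the Bayes decisions for $p$ and $q$ differ, and put $\xi=|2q-1|$. On $E$ we have $\xi\le2|p-q|$. Also $\xi=\xi^2+2\xi\operatorname{err}(q)$ and $\operatorname{err}^2\le\operatorname{err}/2$. By Cauchy–Schwarz,

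$$\mathbb E\operatorname{err}(p)-\mathbb E\operatorname{err}(q)=\mathbb E[\xi\,\mathbb I_E]\le4V+4\sqrt{VR/2}\le\left(\frac{8\kappa}C+4\sqrt{\frac\kappa C}\right)R.\qquad∎$$

## E Proof of Corollary 4.5

Let $F^\circ$ and $L_r^\circ$ be the quantities for a known crowd, averaged over $\pi$. Then $F(u,0)=F^\circ(u,0)+I(\pi;T_{u,0})$. Apply the first line of (2) to $F$ and the remaining lines to $F^\circ$. This gives

$$(M-N)L_1(M)\le M\,L_r^\circ(N)+I(\pi;T_{M,0}).$$

A learner who knows $\pi$ can forecast with the row of its predicted class. Hence $L_r^\circ\le D\,R_r^\circ$.

Revealing the true training labels can only increase the information about $\pi$. Since $\pi$ is independent of $\eta$, the $mK^2$ counts of triples (worker, true label, noisy label) are then sufficient for $\pi$. Their means sum to $M$. A nonnegative integer variable with mean $x$ has entropy at most $1+\log(1+x)$. By concavity,

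$$I(\pi;T_{M,0})\le mK^2\,(1+\log(1+\lambda)).$$

Finally, average the optimal singly-labeled forecast over workers to obtain $\bar P(\cdot\mid X)$, and predict its most likely class. A mistake implies $\|\bar\pi_{Y\cdot}-\bar P\|_1\ge\Delta$. Convexity of KL divergence and Pinsker's inequality give

$$L_1(M)\ge\mathbb E\,\mathrm{KL}(\bar\pi_{Y\cdot}\|\bar P)\ge\tfrac12\Delta^2R_1(M).$$

Combining these bounds proves the corollary. ∎

## F Proof of Proposition 4.6

**(a)** The argument for (2) works with sums in place of integrals, provided that

$$F_{i+1,j}\le F_{i,j+1}\le F_{i+r,j}.$$

The first inequality follows from the chain rule, as in Lemma A.1. For the second, we compare the $\ell$-th chain rule terms for one relabeled example and for $r$ singly-labeled examples.

Condition on the common data, the workers and $X_1,\dots,X_\ell$. The law of $Y_\ell$ does not depend on $X_1,\dots,X_{\ell-1}$. Independently of $Y_\ell$, draw vectors $y^0,y^1$ from the conditional laws of $(Y_1,\dots,Y_{\ell-1})$ given $Y_\ell=0$ and $Y_\ell=1$. Then $y^{Y_\ell}$ has the correct joint law with $Y_\ell$.

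Given $y^0,y^1$, each coordinate of $y^{Y_\ell}$ is a constant, $Y_\ell$ or $1-Y_\ell$. A symmetric worker's annotation of it can be simulated from that worker's annotation of $Y_\ell$, by resampling, keeping or flipping it respectively. So the annotations of the earlier examples are a randomized function of $\ell-1$ annotations of $Y_\ell$. By data processing, they leave at least as much entropy in $Z_\ell$. Summing over $\ell$ gives the second inequality.

**(b)** The risks lie in $[0,\log K]$ and are nonincreasing in the sample size. Poisson tail bounds give

$$\tilde L_1(M)\le L_1((1-\epsilon)M)+e^{-\epsilon^2M/2}\log K,$$

$$L_r((1+\epsilon)N)\le\tilde L_r(N)+e^{-\epsilon^2n/4}\log K.$$

Apply Theorem 4.1 with ratio $C'$, and use $M\ge n$. ∎
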